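# Random band matrices with open channels: the narrowest resonances and the fate of the gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the narrow poles of the $S$-matrix for a real symmetric random Hamiltonian with a prescribed pattern of nonzero entries. These entries are independent, with positive continuous densities and at least exponentially decaying tails. There are fewer channels than states, and every state is connected to a channel. For every such finite system, and uniformly in the volume for every periodic system of finite range, we prove that the mean fraction of widths below $\epsilon$ is of order $\epsilon^{\kappa/2}$ and the mean survival probability is of order $t^{-\kappa/2}$, up to logarithms. The integer $\kappa$ is a minimal cut between the internal states and the continuum. For Gaussian matrices with a sharp band and a fixed periodic set of open states, in any dimension, $\kappa$ is the number of neighbours of a state. In that case the smallest of the $N$ widths obeys $\ln(1/\Gamma_{\min})=(2+o(1))\kappa^{-1}\ln N+O(1)$ in probability, for all bandwidths up to a fixed fraction of the sample size. A gap between the poles and the real axis therefore survives exactly when $\kappa$ is at least of order $\ln N$.

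---

**1.** Random matrix theory describes resonance scattering in a complex system through an effective Hamiltonian [1–4],
$$\mathcal H=H-iVV^T,\qquad S(E)=1-2iV^T(E-\mathcal H)^{-1}V. \tag{1}$$
With time-reversal symmetry, $H$ is a real symmetric $N\times N$ matrix, and the real $N\times M$ matrix $V$ couples it to $M$ channels. The eigenvalues $\mathcal E_j=E_j-\frac i2\Gamma_j$ of $\mathcal H$ with $\Gamma_j>0$ are the poles of $S$. Those nearest to the real axis control the late stage of the decay.

When $H$ belongs to the Gaussian Orthogonal Ensemble (GOE), these poles are governed by the number of channels. The fraction of widths below $\epsilon$ scales as $\epsilon^{M/2}$ [5,6], and the survival probability as $t^{-M/2}$ [7]. For $M$ proportional to $N$, the poles fill a cloud separated from the real axis by a gap [8].

Savin [9] replaced the GOE by band matrices, as a model of preequilibrium scattering. By a replica saddle point, with both $N$ and the bandwidth $b$ large, he obtained the same cloud up to a rescaling. He expected the band structure to matter only in higher correlation functions. Such a calculation cannot see a vanishing fraction of the poles. It leaves open whether the gap is actually empty, and what takes the place of $M$ when a state has direct access to few of the channels.

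Width distributions of extended disordered samples have since been derived within the $\sigma$-model [10], and rigorous results exist for one-dimensional chains [11]. Power laws for narrow resonances that depend on the geometry have been studied on finite quantum graphs [12]. The idea that a bottleneck sets the effective number of channels goes back to transition-state theory; see [5,13]. In control theory, graph cuts have been used to bound the mean distance of a random network from an unobservable one [14]. For Gaussian band matrices, $\ln N$ neighbours is the known threshold for a bounded norm, and general confinement results for the spectrum are available at polylogarithmic bandwidths [15]. To my knowledge, none of this work determines the narrow-width exponent of a general pattern, or the size of the gap as a function of $N$ and $b$.

The purpose of this paper is to determine both, under the assumptions of Section 2. The number $M$ is replaced by a minimal cut $\kappa$. In a periodic system of finite range this cut stays finite as $N\to\infty$, although the number of channels grows like $N$. For the one-dimensional Gaussian band with periodically placed open states, the result is $\Gamma_{\min}\approx N^{-1/b}$ in the sense of Theorem 2.

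**2.** Let the internal states be the points of $\mathbb Z^d\times\{1,\dots,p\}$ and the channels the points of $\mathbb Z^d\times\{1,\dots,p'\}$, with $p'<p$. Distances are measured in the maximum norm of $\mathbb Z^d$. A sample is obtained by reducing $\mathbb Z^d$ modulo $L$, so that $N=pL^d$ and $M/N=p'/p$. We allow $d=0$, which gives an arbitrary finite system.

All data are invariant under translations, and we assume the following for some $\ell\ge1$.

1. Certain pairs of states at distance at most $\ell$, including all pairs $(n,n)$, are *bonds*. The entries $H_{nm}=H_{mn}$ on the bonds are independent. They have continuous, strictly positive densities that decay at least exponentially. All other entries vanish.
2. The matrix $V$ is fixed, and the states coupled to any one channel form a set of diameter at most $\ell$.
3. Every state is joined by a chain of bonds to a state coupled to a channel.

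For a finite set $X$ of states, let $\bar X$ consist of the states bonded to some state of $X$, and put $\partial X=\bar X\setminus X$. Let $V_X$ be the rows of $V$ indexed by $X$. Let $K(X)$ be the space of real vectors $\phi$ supported in $X$ with $V^T\phi=0$. Define
$$\kappa(X)=|\bar X|-\dim K(X)=|\partial X|+\operatorname{rank}V_X,\qquad \kappa=\min\{\kappa(X):K(X)\ne0\}. \tag{2}$$
Thus $\kappa(X)$ counts the exits from $X$: the neighbouring states and the independent channels. A large cube contains more states than it meets channels, so $\kappa<\infty$. Assumption 3 gives $\kappa\ge1$.

We study $\Gamma_{\min}=\min_j\Gamma_j$ and the ensemble averages
$$\mathcal N(\epsilon)=\frac1N\big\langle\#\{j:\Gamma_j\le\epsilon\}\big\rangle,\qquad P(t)=\frac1N\big\langle\|e^{-it\mathcal H}\|_2^2\big\rangle, \tag{3}$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The letters $c,C$ denote positive constants that may depend on the model but never on $L$.

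**Theorem 1.** *Under assumptions 1–3, for all $L\ge L_0$, $0<\epsilon\le1/3$ and $t\ge3$,*
$$c\,\epsilon^{\kappa/2}\le\mathcal N(\epsilon)\le C\epsilon^{\kappa/2}\ln^C(1/\epsilon), \tag{4}$$
$$c\,t^{-\kappa/2}\le P(t)\le Ct^{-\kappa/2}\ln^Ct. \tag{5}$$
*The lower bound in (4) persists, with another $c$, if only poles with $E_j$ in a given open interval are counted. If $d\ge1$, then $\Gamma_{\min}\ge N^{-2/\kappa}\ln^{-C}N$ with probability tending to one as $L\to\infty$, and*
$$\operatorname{Prob}\{\Gamma_{\min}>sN^{-2/\kappa}\}\le C/\ln s\qquad(s\ge3). \tag{6}$$

For a full matrix, (2) gives $\kappa=\operatorname{rank}V$, the Porter–Thomas value. For any finite pattern, $\kappa=M$ when every $M$ rows of $V$ are independent.

Suppose instead that each channel is coupled to a single state, called *open*. Then $\kappa$ is the minimum of $|\partial X|$ over nonempty finite sets of closed states. By Menger's theorem, it is the largest number such that every closed state has that many otherwise disjoint paths to distinct open states. Both kinds of coupling can obey the orthogonality condition $V^TV\propto1$ of [9], so that condition does not determine the narrow poles.

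The logarithm in (4) cannot be dropped in general. Take a chain of three states with the last one open, so that $\kappa=1$. When the diagonal entries are well separated and $H_{12},H_{23}$ are small, one width is $O(H_{12}^2H_{23}^2)$. Hence $\mathcal N(\epsilon)\ge c\,\epsilon^{1/2}\ln(1/\epsilon)$.

Our second result lets the bandwidth grow. Take the states to be the points of $(\mathbb Z/L)^d$, $d\ge1$, and let the entries of $H$ be independent centred Gaussian variables with
$$\langle H_{nm}^2\rangle=\frac{1+\delta_{nm}}{\kappa}\,J\Big(\frac{n-m}{b}\Big),\qquad \kappa=(2b+1)^d-1. \tag{7}$$
Here $J$ is a fixed even function that lies between two positive constants on $[-1,1]^d$ and vanishes outside. The open states form a fixed pattern of period $p_0$ in each direction, where $p_0$ divides $L$. The pattern contains both open and closed states. Each open state has its own channel, with a fixed amplitude $\sqrt\gamma>0$.

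The number $\kappa$ in (7) agrees with (2). Indeed, $|X+Q|\ge|X|+|Q|-1$ for nonempty finite subsets of $\mathbb Z^d$, with equality for a single closed state.

**Theorem 2.** *For this ensemble there are constants $C_0,C$, independent of $b$, such that (6) holds for all $1\le b\le L/C_0$. Moreover, for every $\theta\in(0,1)$ there is $c_\theta>0$ such that, uniformly in the same range of $b$,*
$$\operatorname{Prob}\{\Gamma_{\min}<c_\theta N^{-(2+\theta)/\kappa}\}\longrightarrow0\qquad(L\to\infty). \tag{8}$$

Thus $\Gamma_{\min}$ stays bounded away from zero in probability if and only if $\kappa^{-1}\ln N$ stays bounded.

Section 3 reduces the upper bounds in (4) and (5) to a Hermitian counting problem, which is solved in Section 4. Section 5 constructs the narrow poles, and Section 6 treats growing bandwidth.

**3.** A long-lived state should be nearly stationary and nearly decoupled from the channels. To count such states, let $\mu(E,\tau)$ be the number of eigenvalues of
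$$Q_E=(H-E)^2+VV^T$$
that do not exceed $\tau^2$, and put
$$D(\tau)=\frac1\tau\int_{\mathbb R}\mu(E,\tau)\,dE. \tag{9}$$
The next lemma is deterministic. It is a counting version of the Hautus test, and its proof adapts the time-window argument of control theory [16].

**Lemma 1.** *There is $a>0$, depending only on an upper bound for $\|V\|$, such that for $0<\tau\le1$ and $t\ge0$,*
$$\|e^{-it\mathcal H}\|_2^2\le2Ne^{-a\tau^2t}+4D(\tau),\qquad \#\{j:\Gamma_j\le a\tau^2/2\}\le50D(\tau). \tag{10}$$

*Proof.* Let $\Pi$ be an orthogonal projection of rank $r$, and set $U(t)=e^{-it\mathcal H}\Pi$. Then
$$\frac d{dt}\|U\|_2^2=-2\|V^TU\|_2^2.$$
Put $T=2\pi/\tau$ and $\chi(u)=\sin(\pi u/T)$. For $t_0\ge0$ define
$$\Phi_E=\int_0^T\chi(u)e^{iEu}U(t_0+u)\,du,\qquad P_0=\|U(t_0)\|_2^2,\qquad P_1=\|U(t_0+T)\|_2^2.$$
Integration by parts shows that applying $\mathcal H-E$ to $\Phi_E$ replaces $\chi$ by $-i\chi'$. Plancherel's identity therefore gives
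$$\int\|\Phi_E\|_2^2\,dE\ge\pi TP_1,\qquad \int\|(\mathcal H-E)\Phi_E\|_2^2\,dE\le\frac{\pi^3P_0}{T},\qquad \int\|V^T\Phi_E\|_2^2\,dE\le\pi(P_0-P_1).$$
Split $\Phi_E$ by the spectral projection of $Q_E$ at $\tau^2$. Since $\|\Phi_E\|\le T$,
$$\|\Phi_E\|_2^2\le T^2\mu(E,\tau)+\tau^{-2}\Big(2\|(\mathcal H-E)\Phi_E\|_2^2+(2\|V\|^2+1)\|V^T\Phi_E\|_2^2\Big).$$
Integrate over $E$ and write $v=(2\|V\|^2+1)/2\pi$. The result is $P_1\le\frac12P_0+\frac v\tau(P_0-P_1)+2D$, that is,
$$P_1-4D\le\Big(1-\frac{\tau}{2(\tau+v)}\Big)(P_0-4D).$$
Iteration yields $\|U(t)\|_2^2\le2re^{-a\tau^2t}+4D$ with $a=1/(4\pi(1+v))$. Taking $\Pi=1$ proves the first bound.

For the second, let $\Pi$ project orthogonally onto the invariant subspace of the eigenvalues with $\Gamma_j\le a\tau^2/2$, and take $t=2/(a\tau^2)$. Schur's inequality gives $\|U(t)\|_2^2\ge r/e$. Hence $r(e^{-1}-2e^{-2})\le4D$. ∎

**4.** We now prove that, for small $\tau$,
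$$\langle D(\tau)\rangle\le CN\tau^\kappa\ln^C(1/\tau). \tag{11}$$
By Lemma 1 this gives the upper bound in (4). It gives the upper bound in (5) on taking $a\tau^2=\kappa t^{-1}\ln t$. The lower bound on $\Gamma_{\min}$ in Theorem 1 then follows from $\operatorname{Prob}\{\Gamma_{\min}\le\epsilon\}\le N\mathcal N(\epsilon)$.

The constants in (11) must not depend on the volume, so we work in a window of fixed size. The difficulty is that amplitudes near the edge of the window obey no usable equations. We first decide which amplitudes to leave unresolved.

*The window.* Given a state $n$, tile $\mathbb Z^d$ by cubes of side $2\ell+1$, one of them centred at $n$. Let $B_j$ be the set of states in the $(2j+1)^d$ central cubes. The window is $B=B_R$, and its edge is $\Sigma=B_R\setminus B_{R-1}$. For $d=0$, the window is the whole system and $\Sigma$ is empty.

For $X\subset B$, define $K_B(X)$ and $\kappa_B(X)$ as in (2), keeping only the channels whose support lies in $B$. If $X$ avoids $\Sigma$, they equal $K(X)$ and $\kappa(X)$.

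Let $g(X)$ be the number of cubes that meet $X$. There is $A\ge1$, independent of $R$, such that
$$|\kappa_B(X\cup Z)-\kappa_B(X)|\le A\kappa\,g(Z),\qquad \kappa(X)\ge\kappa\,g(X)/A. \tag{12}$$
The first inequality holds because its left side is at most $|\bar Z|$. For the second, assumption 3 and periodicity place every state of $X$ within a bounded distance of $\partial X$ or of a nonzero row of $V_X$. Nonzero rows more than $\ell$ apart have disjoint supports, so $\operatorname{rank}V_X$ is at least a fixed fraction of the number of nonzero rows.

**Lemma 2.** *One can choose $R$, depending only on $A$ and $d$, with the following property. If $X\subset B$ and some vector of $K_B(X)$ is nonzero at $n$, then there is a set $Y$ with*
$$X\cap\Sigma\subset Y\subset X\setminus\{n\},\qquad \kappa_B(X)-\kappa_B(Y)\ge\kappa.$$

*Proof.* For $d=0$ take $Y=\emptyset$. Otherwise put $g_j=g(X\cap B_j)$ and try $Y=X\setminus B_{j+1}$ with $j\le R-2$. The sets $X\cap B_j$ and $Y$ share neither neighbours nor channels, so $\kappa_B$ is additive on their union. By (12),
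$$\kappa_B(X)-\kappa_B(Y)\ge\kappa(X\cap B_j)-A\kappa\,(g_{j+1}-g_j).$$
If $g_{j+1}=g_j$ for some such $j$, the given vector restricts to a nonzero element of $K(X\cap B_j)$. The right side is then at least $\kappa$.

Otherwise $j<g_j\le(2j+1)^d$ for all $j\le R-1$. This excludes exponential growth. For $R$ large there is therefore $j\in[2A,R-2]$ with $g_{j+1}-g_j\le g_j/(2A^2)$. The right side is then at least $\kappa g_j/(2A)\ge\kappa$. ∎

Fix this $R$. The function $\kappa_B$ is submodular,
$$\kappa_B(Y\cap Y')+\kappa_B(Y\cup Y')\le\kappa_B(Y)+\kappa_B(Y'),$$
because $|\bar Y|$ and the rank of a set of rows are both submodular. We use the standard monotonicity of its minimizers [17].

Let $X\subset X'$. Let $Y$ minimize $\kappa_B$ among sets between $X\cap\Sigma$ and $X$, and let $Y'$ do the same for $X'$. Then $Y\cup Y'$ is admissible for $X'$, and $Y\cap Y'$ is admissible for $X$. Submodularity shows that $Y\cap Y'$ is again a minimizer for $X$. Hence each $X$ has a smallest minimizer $Y(X)$, and $Y(X)$ increases with $X$.

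Under the hypothesis of Lemma 2,
$$\kappa_B(X)-\kappa_B(Y(X))+\mathbf 1[n\notin Y(X)]\ge\kappa+1. \tag{13}$$
This is immediate if $n\notin Y(X)$. If $n\in Y(X)$, the set supplied by Lemma 2 is not a minimizer, so the minimum is lower by at least one. Without the hypothesis, the left side of (13) is still nonnegative.

*Reduction to the window.* Call $n$ *slow at $E$* if there is a real vector $\phi$ on its window with
$$|\phi_n|=1,\qquad\|\phi\|\le C_1,\qquad |((H-E)\phi)_m|\le C_1\tau\quad\text{for }m\in\overline{B\setminus\Sigma}, \tag{14}$$
whose amplitudes in the channels supported in $B$ have norm at most $C_1\tau$. Here $C_1^2=2|B|$. The rows in (14) involve only states of $B$.

Suppose that $\phi\ne0$ and $\phi^TQ_E\phi\le\tau^2\|\phi\|^2$. For each window, add up the squares of the components of $(H-E)\phi$, $V^T\phi$ and $\tau\phi$ that belong to it. The sum over all windows is at most $C_1^2\tau^2\sum_n\phi_n^2$. So some $n$ with $\phi_n\neq0$ is slow. No such vector can therefore vanish on all slow states, and $\mu(E,\tau)$ is at most their number.

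Let $h_*$ be the largest $|H_{mm'}|$ in the window, and put $\Lambda=\ln^2(1/\tau)$. Row $n$ of (14) forces $|E|\le C(1+h_*)$. The event $h_*>\Lambda$ thus contributes $O(\tau^{\kappa+1})$ to $\int\operatorname{Prob}\{n\text{ slow at }E\}\,dE$. To obtain (11), it remains to prove that for $|E|\le C\Lambda$,
$$\operatorname{Prob}\{n\text{ slow at }E,\ h_*\le\Lambda\}\le\Lambda^C\tau^{\kappa+1}. \tag{15}$$

We use nets and small-ball estimates, a method familiar from eigenvector delocalization [18]. Here the mesh varies from state to state, as dictated by the sets $Y(X)$.

*The net.* On the event in (15), project $\phi$ onto $K_B(B)$ and restore $|\phi_n|=1$. This moves it by $O(\tau)$. All multiples $\lambda\phi$, $1\le\lambda\le2$, then lie in
$$\Omega=\{\phi\in K_B(B):1\le|\phi_n|\le2,\ \|\phi\|\le C_2\}$$
and satisfy
$$|((H-E)\phi)_m|\le C\Lambda\tau\quad\text{for }m\in\overline{B\setminus\Sigma}. \tag{16}$$

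Let $k_*=\lceil\ln(1/\tau)\rceil$. The *profile* of $\phi\in\Omega$ is the increasing sequence
$$X_k=\{m:|\phi_m|>C_2e^{-k-1}\},\qquad0\le k<k_*.$$
There are at most $(k_*+1)^{|B|}$ profiles. Put $Y_k=Y(X_k)$. The *entry time* of an element into an increasing sequence is the number of indices $k<k_*$ at which it is absent. Let $y_m$ be the entry time of $m$ into $(Y_k)$.

On $K_B(B)$, the seminorm $\|\phi|_{B\setminus X}\|$ has kernel $K_B(X)$, and there are finitely many $X$. Hence
$$\operatorname{dist}(\phi,K_B(X_k))\le Ce^{-k}.$$
Since $|\phi_n|\ge1$, the set $X_k$ satisfies the hypothesis of Lemma 2 for all $k$ beyond a constant.

Any two chains of subspaces admit a common adapted basis. Choose a basis $(e_\alpha)$ of $K_B(B)$ such that each $K_B(X_k)$ and each $K_B(Y_k)$ is spanned by part of it. Only finitely many chains of sets occur, so finitely many bases suffice.

Let $x_\alpha\le y_\alpha$ be the entry times of $e_\alpha$ into the two chains. By the distance bound, the $\alpha$-th coordinate of $\phi$ is $O(e^{-x_\alpha})$. Divide its range into intervals of length $e^{-y_\alpha}$. This partitions the vectors with the given profile into at most
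$$C\exp\sum_\alpha(y_\alpha-x_\alpha)=C\exp\sum_k\big(\dim K_B(X_k)-\dim K_B(Y_k)\big) \tag{17}$$
*pieces*. If $e_\alpha$ is nonzero at $m$, then $y_m\le y_\alpha$. Two vectors in one piece therefore differ at $m$ by at most $Ce^{-y_m}$.

*The probability for one piece.* Say that a piece is *hit* if $h_*\le\Lambda$ and the piece contains a solution of (16). Fix a vector $\phi'$ in it. Let $\bar x_m\le\bar y_m$ be the entry times of $m$ into $(\bar X_k)$ and $(\bar Y_k)$.

If $\bar x_m<\bar y_m$, then $m$ is bonded to a state of some $X_k\setminus Y_k\subset B\setminus\Sigma$. So (16) applies to row $m$, and a hit implies
$$|((H-E)\phi')_m|\le C\Lambda e^{-\bar y_m}.$$

Order the states by increasing $|\phi'_m|$, breaking ties arbitrarily. Let $m^+$ be the last state bonded to $m$, possibly $m$ itself. For the rows just considered, $|\phi'_{m^+}|\ge ce^{-\bar x_m}$. The entries $H_{mm^+}$ are distinct, and $H_{mm^+}$ occurs only in rows $m$ and $m^+$, hence in no row preceding $m$.

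Condition on all other entries and reveal these in order. Their densities are bounded, so each row satisfies its inequality with conditional probability at most $C\Lambda e^{\bar x_m-\bar y_m}$. Thus
$$\operatorname{Prob}\{\text{hit}\}\le\Lambda^C\exp\Big(-\sum_k\big(|\bar X_k|-|\bar Y_k|\big)\Big). \tag{18}$$

Finally, the values of $\lambda$ for which $\lambda\phi$ lies in a given piece have measure at most $Ce^{-y_n}$. On the event in (15) we therefore have $1\le C\sum e^{-y_n}$, summed over all pieces that are hit. Take expectations, use $y_n=\sum_k\mathbf 1[n\notin Y_k]$, and insert (17) and (18). The probability in (15) is at most
$$\Lambda^C\sum_{\text{profiles}}\exp\Big(-\sum_k\big[\kappa_B(X_k)-\kappa_B(Y_k)+\mathbf 1[n\notin Y_k]\big]\Big).$$
Now (13) proves (15), and with it (11).

**5.** We turn to the lower bounds. Since $\mathcal H$ is not normal, an approximate eigenvector need not produce a nearby pole. We shall construct rare events on which a Green function is large, and then obtain poles from Jensen's formula.

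Write $\mathcal G(z)=(\mathcal H-z)^{-1}$. Let $\mathcal H[X]$ be the principal submatrix on $X$, and $\mathcal H^{(n)}$ the matrix with state $n$ deleted.

We need one classical estimate. If a matrix $\mathcal A$ satisfies $(\mathcal A-\mathcal A^*)/2i\le0$ and $f$ is real, then $f^T(\mathcal A-z)^{-1}f$ is, for $\operatorname{Im}z>0$, the Stieltjes transform of a positive measure of mass $\|f\|^2$. The weak-$L^1$ inequality for such transforms [19] gives, with an absolute constant,
$$\big|\{E\in\mathbb R:|f^T(\mathcal A-E)^{-1}f|>s\}\big|\le C\|f\|^2/s. \tag{19}$$

*Traps.* Take a set $X$ of least cardinality that attains the minimum in (2). A state at which all of $K(X)$ vanishes could be deleted without increasing $\kappa(X)$. Hence some $\psi^0\in K(X)$ is nonzero throughout $X$. Fix $n\in X$, normalize $\psi^0_n=1$, and put $X'=X\setminus\{n\}$.

Fix any real $E_0$. Choose reference values $H^0$ for the rows indexed by $X$ as follows. The bonds leaving $X$ vanish, and $H^0[X]-E_0$ has the quadratic form
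$$\sum_{\text{bonds }\{m,m'\}\subset X}\big|u_m/\psi^0_m-u_{m'}/\psi^0_{m'}\big|^2.$$
Then $(H^0-E_0)\psi^0=0$.

The corresponding matrix $\mathcal H^0[X']-E_0$ is invertible. Indeed, extend a null vector $u$ by $u_n=0$. The real and imaginary parts of $u^*(\mathcal H^0-E_0)u=0$ show that the form above vanishes and that $V^Tu=0$. If $u\ne0$, its support is a proper union $X_1$ of connected components of $X$. Then $K(X_1)\ne0$, $\partial X_1\subset\partial X$ and $\operatorname{rank}V_{X_1}\le\operatorname{rank}V_X$, contrary to the choice of $X$.

Consequently there is $\eta>0$ such that
$$\|(\mathcal H[X']-E)^{-1}\|\le C \tag{20}$$
whenever $|E-E_0|\le\eta$ and the event $\mathcal U$ occurs. Here $\mathcal U$ means that all entries in the rows $X$, except $H_{nn}$, are within $\eta$ of their reference values.

Fix $\eta'$ much smaller than $\eta$. Let $E\in I=[E_0-\eta',E_0+\eta']$ and $\tau\le\eta'$. Call $\psi\in K(X)$ *good* if
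$$\psi_n=1,\qquad\|\psi-\psi^0\|\le\eta',\qquad|((H-E)\psi)_m|\le\tau\quad\text{for all }m\ne n.$$
These conditions do not involve $H_{nn}$.

For a fixed $\psi$ obeying the first two conditions, the probability that $\mathcal U$ occurs and $\psi$ is good is at least $c\tau^{|\bar X|-1}$. To see this, assign $H_{mm}$ to each $m\in X'$, and one bond into $X$ to each $m\in\partial X$. Keep the other entries that appear in $\mathcal U$ within $\eta'$ of their reference values. Each remaining condition then confines its assigned entry, and no other, to an interval of length at least $c\tau$ within $C\eta'$ of its reference value.

On $\mathcal U$, (20) shows that two good vectors differ by $O(\tau)$. Their $(\dim K(X)-1)$-dimensional volume is thus at most $C\tau^{\dim K(X)-1}$. Integrating over $\psi$, we find that with probability at least $c\tau^\kappa$ the event $\mathcal U$ occurs and a good vector exists.

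Select such a vector measurably, without reference to $H_{nn}$. The *trap* $\mathcal T_E$ is the event that, in addition, $|\psi^T(H-E)\psi|\le\tau^2$. This confines $H_{nn}$ to an interval of length $2\tau^2$ in a bounded range. Therefore
$$\operatorname{Prob}\mathcal T_E\ge c\tau^{\kappa+2}, \tag{21}$$
and, given $\mathcal T_E$ and all other entries, $H_{nn}$ has density at most $C\tau^{-2}$.

*The Green function on a trap.* Let $f$ be $(H-E)\psi$ with its $n$-th component removed, so that $\|f\|\le C\tau$. Since $V^T\psi=0$, the Schur complement formula reads
$$\frac1{\mathcal G_{nn}(E)}=\psi^T(H-E)\psi-f^T(\mathcal H^{(n)}-E)^{-1}f. \tag{22}$$
The same identity holds for every principal submatrix containing $X$, with $f$ restricted accordingly.

Apply it first to $\mathcal H[X]$. By (20), the Green function of that matrix at $n$ has modulus at least $c\tau^{-2}$ on $\mathcal T_E$. Then (19) gives, for every realization,
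$$\int_I\mathbf 1[\mathcal T_E]\,dE\le C\tau^2. \tag{23}$$

Next let $W$ be the set of states outside $X$ within distance $\ell$ of it, and put $\mathcal R=(\mathcal H^{(n)}-E)^{-1}$. Eliminating the block $X'$ in (22) by means of (20) gives
$$|\mathcal G_{nn}(E)|^{-1}\le C\tau^2\Big(1+\max_{m,m'\in W}|\mathcal R_{mm'}|\Big).$$
The diagonal entries on $W$ are independent of $\mathcal T_E$, so we may average over them, as in [20]. The quantity $1/\mathcal R_{mm}$ equals $H_{mm}$ plus a term independent of it. Hence $\ln_+|\mathcal R_{mm}|$ has bounded conditional mean. The same then holds off the diagonal, because symmetry gives
$$\mathcal R_{mm'}^2=\mathcal R_{mm}\big(\mathcal R_{m'm'}-\mathcal R^{(m)}_{m'm'}\big),$$
where $\mathcal R^{(m)}$ is the inverse with $m$ also deleted. All these inverses exist almost surely.

*From traps to poles.* Let $\rho=\sigma\tau^2$ with $\sigma>2$, and define
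$$F_E(\mathcal H)=\sum_j\ln_+\frac{\rho}{|\mathcal E_j-E|}\ge0.$$
Since $\mathcal G_{nn}(z)=\det(\mathcal H^{(n)}-z)/\det(\mathcal H-z)$, Jensen's formula gives
$$F_E(\mathcal H)-F_E(\mathcal H^{(n)})=\ln|\tau^2\mathcal G_{nn}(E)|-\int_0^{2\pi}\ln|\tau^2\mathcal G_{nn}(E+\rho e^{i\varphi})|\,\frac{d\varphi}{2\pi}.$$
On the upper half of the circle, $|\mathcal G_{nn}|\le1/(\rho\sin\varphi)$. Therefore
$$F_E(\mathcal H)-F_E(\mathcal H^{(n)})\ge\tfrac12\ln(\sigma/2)-\xi, \tag{24}$$
where
$$\xi=\ln_+\frac1{|\tau^2\mathcal G_{nn}(E)|}+\int_\pi^{2\pi}\ln_+|\tau^2\mathcal G_{nn}(E+\rho e^{i\varphi})|\,\frac{d\varphi}{2\pi}.$$

We have $\langle\xi\mid\mathcal T_E\rangle\le C$, with $C$ independent of $\sigma$ and $\tau$. The first term was bounded above. For the second, $1/\mathcal G_{nn}(z)$ is $H_{nn}$ plus a term independent of it, and $H_{nn}$ has conditional density at most $C\tau^{-2}$. The bound persists if states outside $X\cup W$ are deleted, or if entries outside that set are conditioned upon.

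Now choose at least $cN$ translates $X_i$ of $X$ for which the sets $X_i\cup W_i$ are disjoint; for $d=0$ take just $X$. Their traps $\mathcal T_{i,E}$ are independent. Condition on which of them occur, delete the corresponding states $n_i$ one at a time, and add up (24). For a sufficiently large fixed $\sigma$, (21) gives
$$\langle F_E(\mathcal H)\rangle\ge cN\tau^{\kappa+2}\qquad(E\in I).$$

A pole contributes at most $2\rho$ to $\int_IF_E\,dE$. It contributes nothing unless $\Gamma_j\le2\rho$ and $E_j$ is within $\rho$ of $I$. Hence $\mathcal N(2\sigma\tau^2)\ge c\tau^\kappa$. This proves the lower bound in (4), also near any prescribed energy. The lower bound in (5) follows from Schur's inequality, which gives $P(t)\ge e^{-1}\mathcal N(1/t)$.

To prove (6), let $\sigma$ vary and put
$$Z=\sum_i\int_I\mathbf 1[\mathcal T_{i,E}]\,dE.$$
By (21), (23) and independence, $\langle Z\rangle\ge cN\tau^{\kappa+2}$ and $\operatorname{Var}Z\le C\tau^2\langle Z\rangle$. If $\Gamma_{\min}>2\rho$, then $F_E(\mathcal H)=0$ for all $E$, and (24) gives
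$$\tfrac12\ln(\sigma/2)\,Z\le\sum_i\int_I\xi_i\,\mathbf 1[\mathcal T_{i,E}]\,dE.$$
The right side has mean at most $C\langle Z\rangle$. The inequalities of Chebyshev and Markov yield
$$\operatorname{Prob}\{\Gamma_{\min}>2\sigma\tau^2\}\le\frac C{N\tau^\kappa}+\frac C{\ln(\sigma/2)}.$$

It suffices to prove (6) for large $s$. Choose
$$\sigma=\sqrt s,\qquad 2\tau^2=\sqrt s\,N^{-2/\kappa}. \tag{25}$$
If $\tau\le\eta'$, the last bound gives (6). Otherwise $2\sigma\tau^2$ exceeds $2\|V\|^2$, which bounds every width, so the probability is zero. This completes the proof of Theorem 1. ∎

**6.** We finally prove Theorem 2. In this section no constant depends on $b$.

*Existence of a narrow pole.* Choose at least $cN/\kappa$ closed states, no two of them bonded. For each, let $h$ be the off-diagonal part of its row. For $\tau\le1$, bounding each entry by $\tau/\sqrt\kappa$ shows that
$$\operatorname{Prob}\{\|h\|\le\tau\}\ge(c\tau)^\kappa.$$

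The density of $H_{nn}$ is at least $c^\kappa$ on $[-2,2]$. Its law is therefore a mixture in which the law of $E+\tau^2u$ has weight $c^\kappa$, where $E,u$ are independent and uniform on $[-1,1]$. Mark $n$ when this component is used.

Except with probability $\exp(-N(c\tau)^\kappa)$, one of the chosen states is marked and has $\|h\|\le\tau$. Condition on the first such state being $n$. Its variables $E,u$ remain uniform and independent of all other entries, and
$$1/\mathcal G_{nn}(E)=\tau^2u-h^T(\mathcal H^{(n)}-E)^{-1}h.$$

Averaging over $E$ with (19) bounds the mean of the first term of $\xi$. Averaging over $u$ bounds the mean of the second. By (24) and Markov's inequality,
$$\operatorname{Prob}\{\Gamma_{\min}>2\sigma\tau^2\}\le e^{-N(c\tau)^\kappa}+\frac C{\ln(\sigma/2)}.$$
The choice (25) proves (6) as before.

*Absence of narrower poles.* We show that for every $\delta\in(0,1)$, all $\epsilon>0$ and all $L\ge\max(C_0b,L_\delta)$,
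$$\mathcal N(\epsilon)\le(C_\delta\epsilon)^{(1-\delta)\kappa/2}. \tag{26}$$
With $\delta=\theta/4$, this gives (8) through $\operatorname{Prob}\{\Gamma_{\min}\le\epsilon\}\le N\mathcal N(\epsilon)$. Theorem 1 covers any finite set of bandwidths, so we may take $b$ large. We apply the argument of Section 4 to a coarse version of the model.

Fix a large integer $q$, let $b\ge p_0q^2$, and put $r=\lfloor b/(p_0q)\rfloor$. Cut $\mathbb Z^d$ into boxes of side $p_0r$. Split each box into its $p=p_0^d$ residue classes modulo $p_0$. Each class is a *coarse state*, made of $w=r^d$ states that are all open or all closed.

Measure distance in boxes. Two coarse states at distance at most $q-1$ are joined by all possible bonds. At distance at least $q+2$ they are joined by none. In the coarse model, declare all pairs at distance at most $\ell=q+1$ to be bonds. Its minimal cut $\kappa'$ satisfies
$$p(2\ell)^d\le\kappa'\le p(2\ell+1)^d,\qquad \kappa\le w\kappa'\le C\kappa.$$

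The inequalities (12) hold for this model, with $\kappa'$ in place of $\kappa$ and with $A$ independent of $q$. The first follows from $|\bar Z|\le p(4\ell+1)^dg(Z)$. For the second, $\bar X$ is a union of whole boxes, each containing an open coarse state, so $\kappa(X)\ge|\bar X|/p$. Also, $\bar X$ covers at least a fraction $2^{-d}$ of every cube that meets $X$.

Thus $R$ is independent of $q$, and $|\bar B|\le C\kappa'$. The window has side at most $Cb$ in the original lattice, which fixes $C_0$.

Now repeat Section 4 with $\phi_m\in\mathbb R^w$, with $|\phi_m|$ its Euclidean norm, and with $h_*$ the largest operator norm of a block in the window. There are four changes.

First, place windows at all translates by $p_0\mathbb Z^d$, so that $L$ need not be a multiple of the box size. There are $N$ central coarse states. Each original state lies in $w$ of them and in $w|B|$ windows. The averaging argument is unchanged, and bounds $\mu(E,\tau)$ by $w$ times the number of slow coarse states.

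Second, the standard Gaussian norm bound gives $\operatorname{Prob}\{h_*>s\}\le C_qe^{-c_qws^2}$ for $s\ge C_q$. For $\tau\le\tau_0(q)$, the event $h_*>\Lambda$ thus contributes at most $\tau^{2\kappa}$ to the energy integral.

Third, projection onto $K_B(B)$ just removes the open components, and the closed coarse states form an adapted basis. Each coordinate now ranges over a ball of radius $C_qe^{-x_\alpha}$ in $\mathbb R^w$. This ball can be divided into $(C_qe^{y_\alpha-x_\alpha})^w$ sets of diameter $e^{-y_\alpha}$. So (17) is raised to the power $w$.

Fourth, choose $m^+$ only among the coarse states within distance $q-1$ of $m$. Then $H_{mm^+}\phi'_{m^+}$ is a Gaussian vector with covariance at least $c_q|\phi'_{m^+}|^2/w$ times the identity. This also holds for the symmetric block $m^+=m$, by comparison with the GOE. It falls in any ball of radius $s$ with probability at most $(C_qs/|\phi'_{m^+}|)^w$. Thus (18) is raised to the power $w$, with $|\bar X_k|-|\bar Y_k|$ replaced by $|\tilde X_k\setminus\bar Y_k|$, where $\tilde X$ is the $(q-1)$-neighbourhood of $X$.

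To estimate the loss in this last step, enlarge $\tilde X$ to $\bar X$ one direction at a time. Each line in that direction meets the set in intervals of length at least $2q-1$, and each interval grows by at most four. Hence
$$|\bar X|\le\Big(1+\frac4{2q-1}\Big)^d|\tilde X|,\qquad\text{so}\qquad|\bar X\setminus\tilde X|\le C\kappa'/q,$$
with $C$ independent of $q$.

By Lemma 2, $\kappa_B(X_k)-\kappa_B(Y_k)\ge\kappa'$ for all but $C_q$ values of $k$. Summing over pieces and profiles now gives
$$\langle D(\tau)\rangle\le Nw\tau^{-1}\Big[(C_q\Lambda)^{C_qw}\,\tau^{(1-C/q)\kappa}+\tau^{2\kappa}\Big].$$
Choose $q$ large, then $b$ large and $\tau$ small, all depending only on $\delta$ and the fixed data. Since $w\le\kappa$, the right side is at most $N\tau^{(1-\delta)\kappa}$. Lemma 1 gives (26) for small $\epsilon$, and enlarging $C_\delta$ makes it trivial otherwise. This proves Theorem 2. ∎

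In conclusion, the band structure is already visible in the mean distribution of poles, once one looks close to the real axis. There the Porter–Thomas count of channels is replaced by the minimal cut (2). This does not conflict with the bulk density of [9], since by (26) the poles of very small width form a fraction that is exponentially small in $\kappa$. For the ensemble (7) they nevertheless close the gap whenever $\ln N\gg\kappa$. We have not determined the exact power of the logarithm in (4), or the value of the gap when it survives. Models with fixed hopping amplitudes or with couplings of unbounded range lie outside the volume-uniform results.
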